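\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Zero distribution of scaled Jacobi weighted histopolation matrices via Hadamard's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the zero-distribution theorems of Guessab, Nudo and Serra-Capizzano for the Jacobi weighted histopolation matrices $H_N$. Their results assume $\alpha,\beta>1/2$ and state, in particular, that $\{H_N/(\log N)^\gamma\}_N$ has Generalized Locally Toeplitz (GLT) symbol zero when $\gamma>0$ and the meshes are quasi-uniform. We make a triangular change of basis to Chebyshev polynomials and apply Hadamard's inequality to $\det(I+H_N^\top H_N)$. No pointwise estimate of Jacobi polynomials and no GLT calculus is needed. For $\alpha,\beta\ge0$, the argument shows that $\{H_N/a_N\}_N$ is zero-distributed on arbitrary meshes, for every positive sequence $a_N\to\infty$. A correction of rank at most two extends this conclusion to all $\alpha,\beta>-1$.
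\end{abstract}

\section{Introduction}

Histopolation recovers a function from its mean values over a family of cells, much as interpolation recovers it from its values at a family of points. Once a polynomial basis is fixed, the problem becomes a square linear system, and one would like to know how the singular values of its matrix behave when the number of cells grows. This question is studied in~\cite{BS} for the constant weight, and in~\cite{GNS1,GNS2} for the Jacobi weights
\[
\omega_{\alpha,\beta}(t)=(1-t)^\alpha(1+t)^\beta,\quad t\in(-1,1),\quad \alpha,\beta>-1.
\]

Let $H_N$ be the histopolation matrix for the weight $\omega_{\alpha,\beta}$ in the basis $\{P_{j-1}^{(\alpha+1,\beta+1)}\}_{j=1}^N$, and let $D_h$ be the diagonal matrix of the cell lengths; see Section~\ref{sec2}. The main result of Guessab, Nudo and Serra-Capizzano in~\cite{GNS1} is that suitable scalings of $H_N$ are zero-distributed. It is given in three forms, all for $\alpha,\beta>\frac12$:
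\begin{itemize}
\item[(a)] $\{H_N/N\}_N\sim_{\mathrm{GLT}}0$, if the nodes are $x_i=g(i/N)$ with $g\in C^1([0,1])$ and $g'>0$ a.e.~\cite[Th.~4.8]{GNS1};
\item[(b)] $\{N^\gamma D_h^{1/2}H_N\}_N\sim_{\mathrm{GLT}}0$ for $\gamma<\frac12$, on arbitrary meshes~\cite[Th.~4.11]{GNS1};
\item[(c)] $\{H_N/N^\gamma\}_N\sim_{\mathrm{GLT}}0$ and $\{H_N/(\log N)^\gamma\}_N\sim_{\mathrm{GLT}}0$ for $\gamma>0$, if the meshes are quasi-uniform~\cite[Cor.~4.12, Th.~4.13]{GNS1}.
\end{itemize}
The proof of (a) factorizes $H_N$ through weighted primitives and computes the GLT symbols of the factors. The proofs of (b) and (c) bound the individual columns and then split the matrix, at an index depending on $N$, into a low-rank part and a part controlled in Frobenius norm. All three rest on the pointwise inequality for Jacobi polynomials of Erd\'elyi, Magnus and Nevai~\cite{EMN}.

More recently, the same authors found the singular value distribution of the unscaled sequence $\{H_N\}_N$, for $\alpha,\beta>-1$ and for meshes generated by a map $g\in C^3([0,1])$ with $g'>0$ on $(0,1)$~\cite[Th.~2.1]{GNS2}. That theorem is obtained from the oscillatory asymptotics of Jacobi polynomials and a GLT analysis of $\{H_NH_N^\top\}_N$. It is much more precise than (a) and (c) on such meshes, but it does not cover all the meshes allowed in these statements.

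In this paper we derive (a), (b) and (c) together from one determinant estimate. For $\alpha,\beta\ge0$ and any mesh, we show that
\[
\det\left(I+H_N^\top H_N\right)\le e^{CN},\quad C=C(\alpha,\beta),
\]
and that the same holds for $\sqrt N D_h^{1/2}H_N$. Since each singular value $\sigma$ contributes a factor $1+\sigma^2\ge1$, only a small fraction of them can be large. The determinant does not change if every basis polynomial is replaced by another one with the same leading term. We may therefore work with multiples of the Chebyshev polynomials, whose cell averages are controlled by $|\cos n\theta|\le1$ on any mesh. From the theory of Jacobi polynomials we use only orthogonality and the formulas for the norm and the leading coefficient.

The substitution of Chebyshev polynomials into a determinant is a classical device from Fekete's theory of the transfinite diameter~\cite{Fekete}. In histopolation, a single monic Chebyshev polynomial serves as a test vector in~\cite[Th.~2.5, Cor.~2.6]{BS}, to prove that the monomial basis is ill-conditioned. Moreover, a bound of order $N/j$ for the squared norm of the $j$-th column of $H_N$ appears, for quasi-uniform meshes, in the proof of~\cite[Th.~4.13]{GNS1}. What we add is that such a bound is needed only after a change of basis with determinant one and bounded columns, and that in the Chebyshev basis it is immediate.

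Section~\ref{sec2} contains the two estimates on polynomials that we use, and Section~\ref{sec3} contains the notation for matrix sequences and the determinant lemma. In Section~\ref{sec4} we prove (a)--(c) for $\alpha,\beta\ge0$ on arbitrary meshes, and then treat the remaining parameters $\alpha,\beta>-1$. Section~\ref{sec5} closes with some comments and an open question.

\section{Weighted Jacobi histopolation}\label{sec2}

This section fixes the polynomial bases and the matrices. Throughout, $\alpha,\beta>-1$ are fixed, $\|\cdot\|_\infty$ is the supremum norm on $(-1,1)$, and $\|\cdot\|_2$ is the Euclidean norm.

\subsection{Jacobi and Chebyshev polynomial estimates}

The Jacobi polynomials $\varphi_n=P_n^{(\alpha+1,\beta+1)}$, $n\ge0$, are orthogonal with respect to $\omega_{\alpha+1,\beta+1}$. Set $\lambda=\alpha+\beta+2$. By~\cite[(4.3.3), (4.21.6)]{Szego}, the squared norm $K_n=\int_{-1}^1\varphi_n^2\,\omega_{\alpha+1,\beta+1}\,dt$ and the leading coefficient $\ell_n$ of $\varphi_n$ are the positive numbers
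\[
K_n=\frac{2^{\lambda+1}}{2n+\lambda+1}\,
\frac{\Gamma(n+\alpha+2)\Gamma(n+\beta+2)}{\Gamma(n+1)\Gamma(n+\lambda+1)},
\qquad
\ell_n=2^{-n}\binom{2n+\lambda}{n}.
\]
Stirling's formula gives $K_n\sim2^\lambda/n$ and $\ell_n\sim2^{n+\lambda}/\sqrt{\pi n}$. Hence there is a constant $C_0=C_0(\alpha,\beta)\ge1$ such that
\begin{equation}\label{eq:Kl}
K_{j-1}\ge\frac1{C_0\,j},\qquad \ell_{j-1}\le C_0\frac{2^j}{\sqrt j},\qquad j\ge1.
\end{equation}
The monic Chebyshev polynomials are defined by $\tau_0=1$ and $\tau_n(\cos\theta)=2^{1-n}\cos n\theta$ for $n\ge1$, so that
\begin{equation}\label{eq:cheb}
\|\tau_n\|_\infty\le2^{1-n},\qquad n\ge0.
\end{equation}

\begin{lemma}\label{lem:coeff}
Let $j\ge1$ and $Q>0$. If $q=\sum_{k=1}^{j}c_k\varphi_{k-1}$ has real coefficients and $\|q\|_\infty^2\le Q/j$, then
\[
\sum_{k=1}^jc_k^2\le C_0K_0Q.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:Kl}, orthogonality and $\varphi_0=1$, we have
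\[
\frac1{C_0\,j}\sum_{k=1}^jc_k^2
\le\sum_{k=1}^jK_{k-1}c_k^2
=\int_{-1}^1q(t)^2\,\omega_{\alpha+1,\beta+1}(t)\,dt
\le\frac{K_0Q}{j}.\qedhere
\]
\end{proof}

\subsection{The histopolation matrices}

A mesh is any set of nodes $-1=x_0<\dots<x_N=1$. Meshes for different values of $N$ need not be related. We put $h_i=x_i-x_{i-1}$ and $D_h=\operatorname{diag}(h_1,\dots,h_N)$. The histopolation matrix is given by
\begin{equation}\label{eq:H}
[H_N]_{i,j}=\frac1{h_i}\int_{x_{i-1}}^{x_i}\varphi_{j-1}(t)\,\omega_{\alpha,\beta}(t)\,dt,
\qquad i,j=1,\dots,N,
\end{equation}
and its mesh-weighted version is
\[
\widehat H_N=\sqrt N\,D_h^{1/2}H_N.
\]
The mesh enters our analysis only through the following lemma.

\begin{lemma}\label{lem:mean}
Let $A_N$ be either $H_N$ or $\widehat H_N$. For $\boldsymbol c\in\mathbb R^N$ and $q=\sum_{k=1}^Nc_k\varphi_{k-1}$, we have
\[
\|A_N\boldsymbol c\|_2^2\le2N\,\|q\,\omega_{\alpha,\beta}\|_\infty^2.
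\]
\end{lemma}

\begin{proof}
By~\eqref{eq:H}, each of the $N$ entries of $H_N\boldsymbol c$ is a mean value of $q\,\omega_{\alpha,\beta}$, and so has modulus at most $\|q\,\omega_{\alpha,\beta}\|_\infty$. This settles the case of $H_N$. For $\widehat H_N$, use $\|\widehat H_N\boldsymbol c\|_2^2=N\sum_ih_i[H_N\boldsymbol c]_i^2$ and $\sum_ih_i=2$.
\end{proof}

\section{GLT notation and a determinant lemma}\label{sec3}

Let $\sigma_1(A)\ge\dots\ge\sigma_N(A)$ be the singular values of $A\in\mathbb R^{N\times N}$. For $M>0$, we write
\[
\nu(A,M)=\#\{k:\sigma_k(A)>M\}.
\]

\begin{definition}\label{def:zero}
A sequence $\{Z_N\}_N$, with $Z_N\in\mathbb R^{N\times N}$, is zero-distributed if
\[
\lim_{N\to\infty}\frac{\nu(Z_N,\varepsilon)}{N}=0\quad\text{for every }\varepsilon>0.
\]
\end{definition}

This is one of the standard equivalent forms of the relation $\{Z_N\}_N\sim_\sigma0$; see~\cite[Th.~3.2]{GS}. The zero-distributed sequences are exactly the GLT sequences with symbol $0$~\cite{GS}, and accordingly we write $\{Z_N\}_N\sim_{\mathrm{GLT}}0$. Nothing else from GLT theory is used.

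Hadamard's inequality states that the determinant of a symmetric positive definite matrix is at most the product of its diagonal entries~\cite[Th.~7.8.1]{HJ1}. It yields the following bound on the number of large singular values.

\begin{lemma}\label{lem:det}
Let $A\in\mathbb R^{N\times N}$ and $L\ge1$. Suppose that $U=[\boldsymbol u_1,\dots,\boldsymbol u_N]\in\mathbb R^{N\times N}$ satisfies $\det U=1$ and
\begin{equation}\label{eq:columns}
\|\boldsymbol u_j\|_2^2+\|A\boldsymbol u_j\|_2^2\le L\,\frac Nj,\qquad j=1,\dots,N.
\end{equation}
Then $\det(I+A^\top A)\le(eL)^N$, and
\[
\nu(A,M)\le\frac{N\log(eL)}{\log(1+M^2)},\qquad M>0.
\]
\end{lemma}

\begin{proof}
The left-hand side of~\eqref{eq:columns} is the $j$-th diagonal entry of the positive definite matrix $U^\top(I+A^\top A)U$. Hadamard's inequality and $N^N/N!\le e^N$ give
\[
\det\left(I+A^\top A\right)=\det\left(U^\top(I+A^\top A)U\right)\le L^N\frac{N^N}{N!}\le(eL)^N.
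\]
On the other hand,
\[
\det\left(I+A^\top A\right)=\prod_{k=1}^N\left(1+\sigma_k(A)^2\right)\ge\left(1+M^2\right)^{\nu(A,M)}.
\]
It remains to take logarithms.
\end{proof}

\section{Spectral distribution on arbitrary meshes}\label{sec4}

We now apply Lemma~\ref{lem:det} to the histopolation matrices. We begin with bounded weights, which include all those appearing in (a)--(c).

\subsection{Zero distribution of the scaled sequences}

\begin{theorem}\label{thm:main}
Assume that $\alpha,\beta\ge0$, and let $A_N$ be either $H_N$ or $\widehat H_N$. There is a constant $C=C(\alpha,\beta)$ such that, for every $N\ge1$ and every mesh,
\begin{equation}\label{eq:count}
\frac{\nu(A_N,M)}{N}\le\frac{C}{\log(1+M^2)},\qquad M>0.
\end{equation}
Consequently, for every sequence of meshes and every positive sequence $a_N\to\infty$,
\[
\{A_N/a_N\}_N\sim_{\mathrm{GLT}}0.
\]
\end{theorem}

\begin{proof}
For $j=1,\dots,N$, let
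\[
q_j=\ell_{j-1}\tau_{j-1},
\]
and let $\boldsymbol u_j\in\mathbb R^N$ be the coefficient vector of $q_j$ in the basis $\varphi_0,\dots,\varphi_{N-1}$. Since $q_j$ and $\varphi_{j-1}$ have the same leading term, $U=[\boldsymbol u_1,\dots,\boldsymbol u_N]$ is upper triangular with unit diagonal, and $\det U=1$.

By~\eqref{eq:Kl} and~\eqref{eq:cheb}, we have $\|q_j\|_\infty^2\le Q/j$ with $Q=16C_0^2$. Lemmas~\ref{lem:coeff} and~\ref{lem:mean} then give
\[
\|\boldsymbol u_j\|_2^2\le C_0K_0Q,
\qquad
\|A_N\boldsymbol u_j\|_2^2\le2Q\,\|\omega_{\alpha,\beta}\|_\infty^2\,\frac Nj.
\]
As $N/j\ge1$, condition~\eqref{eq:columns} holds with $L=Q\left(C_0K_0+2\|\omega_{\alpha,\beta}\|_\infty^2\right)$, which is finite because $\alpha,\beta\ge0$. Thus Lemma~\ref{lem:det} proves~\eqref{eq:count} with $C=\log(eL)$. Finally, for every $\varepsilon>0$,
\[
\frac{\nu(A_N/a_N,\varepsilon)}N=\frac{\nu(A_N,\varepsilon a_N)}N
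\le\frac{C}{\log(1+\varepsilon^2a_N^2)}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:abc}
The conclusions of {\rm(a)}, {\rm(b)} and {\rm(c)} hold for all $\alpha,\beta\ge0$ and for every sequence of meshes.
\end{corollary}

\begin{proof}
For (a) and (c), take $A_N=H_N$ and $a_N=N$, $N^\gamma$ or $(\log N)^\gamma$, with $N\ge2$. For (b), take $A_N=\widehat H_N$ and $a_N=N^{1/2-\gamma}$.
\end{proof}

\subsection{Unbounded weights}

The proof of (a)--(c) is complete, and what follows is an extension. If $\alpha$ or $\beta$ is negative, then $\omega_{\alpha,\beta}$ is unbounded, but $(1-t^2)\,\omega_{\alpha,\beta}=\omega_{\alpha+1,\beta+1}$ is still bounded. It is therefore enough to choose polynomials that vanish at $\pm1$, at the cost of two dimensions.

\begin{theorem}\label{thm:all}
Assume that $\alpha,\beta>-1$, and let $A_N$ be either $H_N$ or $\widehat H_N$. There is a constant $C=C(\alpha,\beta)$ such that, for every $N\ge1$ and every mesh,
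\begin{equation}\label{eq:count2}
\frac{\nu(A_N,M)}{N}\le\frac2N+\frac{C}{\log(1+M^2)},\qquad M>0.
\end{equation}
Consequently, $\{A_N/a_N\}_N\sim_{\mathrm{GLT}}0$ for every sequence of meshes and every positive sequence $a_N\to\infty$.
\end{theorem}

\begin{proof}
The bound is trivial for $N\le2$, so let $N\ge3$. Put $q_1=\varphi_0$, $q_2=\varphi_1$ and
\[
q_j(t)=\ell_{j-1}\,(t^2-1)\,\tau_{j-3}(t),\qquad j=3,\dots,N.
\]
As before, the coefficient vectors $\boldsymbol u_j$ form an upper triangular matrix with unit diagonal, and now $\|\boldsymbol u_1\|_2=\|\boldsymbol u_2\|_2=1$. For $j\ge3$, \eqref{eq:Kl} and~\eqref{eq:cheb} give $q_j(t)^2\le(1-t^2)^2\,Q/j$ on $[-1,1]$, with $Q=256C_0^2$. By Lemmas~\ref{lem:coeff} and~\ref{lem:mean},
\[
\|\boldsymbol u_j\|_2^2\le C_0K_0Q,
\qquad
\|A_N\boldsymbol u_j\|_2^2\le2Q\,\|\omega_{\alpha+1,\beta+1}\|_\infty^2\,\frac Nj,
\qquad j=3,\dots,N.
\]
Define the matrix $B_N$ by $B_N\boldsymbol u_1=B_N\boldsymbol u_2=0$ and $B_N\boldsymbol u_j=A_N\boldsymbol u_j$ for $j\ge3$. Then $B_N$ satisfies~\eqref{eq:columns} with $L=Q\left(C_0K_0+2\|\omega_{\alpha+1,\beta+1}\|_\infty^2\right)\ge1$.

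Since $A_N-B_N$ has rank at most two, Weyl's inequality~\cite[Th.~3.3.16]{HJ2} gives
\[
\sigma_{k+2}(A_N)\le\sigma_k(B_N)+\sigma_3(A_N-B_N)=\sigma_k(B_N),\qquad k=1,\dots,N-2.
\]
Hence $\nu(A_N,M)\le2+\nu(B_N,M)$, and~\eqref{eq:count2} follows from Lemma~\ref{lem:det} applied to $B_N$. The choice $M=\varepsilon a_N$ proves the last assertion.
\end{proof}

\begin{remark}
The hypothesis $a_N\to\infty$ cannot be weakened. On uniform meshes, for instance, $\{H_N\}_N$ has a singular value symbol which is nonzero on a set of positive measure~\cite[Th.~2.1, Cor.~2.2]{GNS2}. Thus $\liminf_N\nu(H_N,M)/N>0$ for some $M>0$, and $\{H_N/a_N\}_N$ is not zero-distributed if $\{a_N\}_N$ has a bounded subsequence.
\end{remark}

\section{Conclusions and Future Work}\label{sec5}

We have obtained the zero-distribution theorems of~\cite{GNS1} from a triangular change of basis and Hadamard's inequality. In the terminology of~\cite{GS}, estimate~\eqref{eq:count2} shows that $\{H_N\}_N$ and $\{\widehat H_N\}_N$ are sparsely unbounded for all $\alpha,\beta>-1$ and all meshes, which explains why every divergent scaling gives the symbol zero. The symbols of the auxiliary factors and the stability bounds in~\cite{GNS1} are separate results, which we neither use nor reprove. Nor does the determinant estimate identify the symbol of the unscaled sequence, found in~\cite{GNS2} for smooth mesh maps.

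Statements (a)--(c) assert no rate of convergence. Under their stronger hypotheses, however, the original proofs of (b) and (c) give faster rates than~\eqref{eq:count} does. It is natural to ask whether $1/\log(1+M^2)$ in~\eqref{eq:count2} can be replaced by a negative power of $M$, uniformly over all meshes, and what the best exponent is for given $\alpha,\beta>-1$.

\end{document}
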